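# Federated Graph Learning with Reusable Neighbour Samples: The Optimal Sampling Rate for Smooth Norm-Bounded GCNs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cross-device neighbour sampling is the dominant cost of training a Graph Convolutional Network (GCN) on a federated graph. Du and Wu reduce it by reusing each sample for several iterations, but their convergence bound has an error floor. We remove the floor for GCNs of fixed depth and output dimension with bounded features, averaging aggregation, weights of bounded Frobenius norm, and activations and losses with four bounded derivatives. We design a sampler of constant expected size whose samples can be reused indefinitely. With Λ samplings on each of N equally weighted devices, federated training reaches squared gradient norm O(1/(NΛ)). The constant does not depend on the graph size, degrees, feature dimension or hidden widths. Thus O(N+ε⁻²) sampled edges give an ε-stationary point, where the existing bound for general multi-layer nested objectives is O(ε⁻⁴). We prove that the order ε⁻² is optimal. For the underlying uniform approximation of the gradient, we also show that three derivatives are the threshold for the exponent 2.**

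***Index Terms*—Graph Neural Network, Federated Learning, Neighbour Sampling**

## I. Introduction

A GCN [2] computes the embedding of a node from the embeddings of its neighbours. When the graph is spread over several devices, many neighbours are remote, and fetching even a sample of them [3] can take longer than the gradient computation. The number of neighbour samplings is therefore a central cost of federated graph learning.

Du and Wu [1] sample once every τ iterations and average the models once every Kτ iterations. With learning rate η, their main theorem bounds the average squared gradient norm over T iterations by

$$\frac{F(\bar w_1)-F^*}{T(\frac\eta2-L\eta^2)}+3\,\frac{\frac\eta2+L\eta^2}{\frac\eta2-L\eta^2}\Big[\sigma^2+(1+8K^2\tau^2\eta^2L^2)L_e^2C\Big].\tag{1}$$

Here $L$ and $L_e$ are smoothness constants, $\sigma^2$ is the mini-batch variance, and $C$ is the neighbour sampling variance. The theorem also assumes a relation between exact and sampled gradients along the trajectory. However many samples are drawn, (1) stays above $3(\sigma^2+L_e^2C)$.

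Floor-free guarantees are known for methods that keep drawing new samples. To reach gradient norm ε, a moving-average method [4] uses $O(\epsilon^{-4})$ sampled mini-batches, and recursive multilevel Monte Carlo [7] uses $O(\epsilon^{-4})$ sample paths. For general smooth objectives, even variance-reduced methods need order $\epsilon^{-3}$ stochastic gradient queries [9].

We show that the structure of a GCN permits far fewer samples if they are reused. The first three results below concern smooth, norm-bounded GCNs of fixed depth, as specified in Section II.

▷ We construct an unbiased sampled loss with expected fan-out below 15. An average of $m$ such losses approximates the true gradient with mean squared error $O(1/m)$, uniformly over the weights and independently of the graph, feature dimension and hidden widths.

▷ We prove a counterpart of (1) without a floor. It holds for every sampling and synchronization interval and needs no assumption on the trajectory or on similarity between devices. It gives $O(N+\epsilon^{-2})$ sampled edges for $N$ equally weighted devices.

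▷ We prove an $\Omega(\epsilon^{-2})$ lower bound on the number of feature vectors read. For uniform gradient approximation, three derivatives give exponent arbitrarily close to 2, whereas a merely Hölder second derivative does not.

▷ Under the smoothness and variance assumptions of [1] alone, with an unbiased sampler, we obtain $\tilde O(d\,\epsilon^{-2})$ samplings for a model with $d$ parameters.

## II. Preliminaries

Let $x_v$ be the feature vector of node $v$ in a finite graph, and let $P$ be the propagation matrix. An $H$-layer GCN with weights $w=(W_1,\dots,W_H)$ computes

$$h_v^{(0)}=x_v,\qquad h_v^{(l)}=g\Big(W_l\sum_uP_{vu}h_u^{(l-1)}\Big).\tag{2}$$

For $l<H$, the map $g$ is the activation $\phi$, applied coordinatewise. For $l=H$, it is the loss $f_v:\mathbb R^c\to\mathbb R$ of the labelled node $v$.

Let $\mathcal L_k(w)$ be the average of $h_v^{(H)}$ over the labelled nodes of device $k\in[N]$. Put $\mathcal L=\sum_kp_k\mathcal L_k$, where $(p_k)$ is a probability vector, and $\bar N=1/\sum_kp_k^2$. For equal weights, $\bar N=N$.

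**Assumption 1.** *Every $\|x_v\|\le1$, and every row of $P$ is a probability vector.*

Nonnegative matrices with bounded row sums reduce to this case by rescaling the weights and adding a node with zero features. The constants then depend on the row-sum bound.

**Assumption 2.** *The functions $\phi$ and $f_v$ are $C^4$, their derivatives of orders one to four are bounded by $\kappa$, and $\phi(0)=0$.*

This covers tanh, GELU, SiLU and cross-entropy, but not ReLU. By subtracting constants we also take $f_v(0)=0$.

Fix $B\ge2$ and let $\mathcal W=\{w:\|w\|\le B\}$, in the Frobenius norm. We keep the weights in $\mathcal W$ with the smooth clipping

$$\psi(w)=\frac{w}{\|w\|}\int_0^{\|w\|}\min\{1,(B-s)_+\}\,ds.$$

This map is the identity for $\|w\|\le B-1$. It is 1-Lipschitz, and its derivative is Lipschitz with an absolute constant. The training objective is

$$F(w)=\mathcal L(\psi(w))+\tfrac\lambda2\|w-w^\circ\|^2,\qquad\lambda\ge0,\tag{3}$$

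with an arbitrary centre $w^\circ$. Corollary 3 also treats the unclipped network.

For a $C^1$ map $h$ on $\mathcal W$, write

$$\|h\|_{\mathcal W}=\sup_{w\in\mathcal W}\max\{\|h(w)\|,\|Dh(w)\|_{\rm op}\}.$$

Unless stated otherwise, the constants $A$, $L$ and those hidden in $O(\cdot)$ and $\lesssim$ depend only on $H,B,\kappa,c,\lambda$.

Collecting ordinary neighbour samples does not remove their bias. Take $H=c=1$ and $f_v(z)=1-\cos z$, with half of the neighbours having feature $1$ and half $-1$. The true loss is zero. With $s$ independently sampled neighbours, its expectation is $1-\cos^s(w/s)$, whose derivative at $w=1$ has order $1/s$.

## III. Reusable Neighbour Sampling for Federated Graph Learning

We replace $g$ by a Taylor expansion whose factors are estimated independently:

$$\mathcal T(a;b,b')=g(a)+\tfrac12g'(a)[b+b'-2a]+\tfrac12g''(a)[b-a,b'-a].\tag{4}$$

If $b,b'$ are independent with mean $z$, its mean for fixed $a$ is the quadratic Taylor approximation of $g(z)$ around $a$. A randomized correction removes the remaining bias.

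**Algorithm 1: Sampling the function $X_v^{(l)}(w)$**

1. If $l=0$, return $x_v$.
2. An *aggregate of size $n$* is $W_l\frac1n\sum_{i=1}^nX_{u_i}^{(l-1)}$. The nodes $u_i$ are drawn independently from row $v$ of $P$, and all recursive calls are independent.
3. Draw $J\ge0$ with $\Pr(J=j)=\pi_j=(1-2^{-3/2})2^{-3j/2}$.
4. Given $J$, form independent aggregates: $a_0,b_0,b_0'$ of size 1, $a,b,b'$ of size $2^J$, and $a'$ of size $2^{J+1}$.
5. Return
$$X_v^{(l)}=\mathcal T(a_0;b_0,b_0')+\pi_J^{-1}\big[\mathcal T(a';b,b')-\mathcal T(a;b,b')\big].$$

One *sampling* on device $k$ draws a uniform labelled node $v$ and returns $X_v^{(H)}$. The expected fan-out is $3+5\,\mathbb E2^J<15$, so a sampling visits at most $\sum_{l=1}^H15^l$ edges in expectation.

The random choices do not depend on $w$. A device that stores the sampled tree and its leaf features can therefore differentiate it at any later weights. The analysis in [1] likewise evaluates reused samples at the current weights.

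**Algorithm 2: Federated training with sample pools**

Fix pool sizes $1\le m_1\le\dots\le m_T$ and a synchronization interval $E$. All devices start at $w_1$. In iteration $t$:

1. Device $k$ enlarges its pool to $m_t$ independent samples $X_{k,1},\dots,X_{k,m_t}$.
2. It draws an independent uniform index $i\in[m_t]$ and computes $g_t^k=\nabla(X_{k,i}\circ\psi)(w_t^k)$.
3. It sets $w_{t+1}^k=w_t^k-\eta\big(g_t^k+\lambda(w_t^k-w^\circ)\big)$.
4. If $E$ divides $t$, all models are replaced by their $p$-weighted average.

### A. Case without a sampling budget

Let $\bar w_t=\sum_kp_kw_t^k$ and $\Delta=F(w_1)-\inf F$.

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $A$ and $L\ge\lambda$ such that $F$ is $L$-smooth and, for every $0<\eta\le1/L$, Algorithm 2 satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\bar w_t)\|^2\le\frac{2\Delta}{\eta T}+A\Big[\frac\eta{\bar N}+\eta^2(E-1)^2+\frac1{\bar NT}\sum_{t=1}^T\frac1{m_t}\Big].\tag{5}$$

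Proofs are collected in the Appendix. The iterates depend on the stored samples, so unbiasedness at a fixed $w$ does not suffice to prove (5). The main step is the following uniform estimate.

**Theorem 2.** *Under Assumptions 1 and 2, the pooled loss $\hat{\mathcal L}=\sum_kp_k\frac1m\sum_{i\le m}X_{k,i}$ satisfies*

$$\mathbb E\hat{\mathcal L}=\mathcal L,\qquad\mathbb E\|\hat{\mathcal L}-\mathcal L\|_{\mathcal W}^2\le\frac A{\bar Nm}.$$

For periodic sampling with interval $\tau$ dividing $T$, draw $T/\tau$ samples initially and one more every $\tau$ iterations. The last term in brackets in (5) is then at most $\tau/(\bar NT)$. Unlike in (1), every term can be made arbitrarily small.

Let $\bar C$, $S$ and $S'$ be the mean times for an iteration, a sampling and a synchronization. In the runtime model of [1], this schedule takes time $T(\bar C+2S/\tau+S'/E)$. For fixed runtime, $\eta$ and $E$, the part of the bound that depends on $\tau$ is proportional to

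$$(2\Delta/\eta+A\tau/\bar N)(\bar C+2S/\tau+S'/E).$$

Its minimizer over real $\tau>0$ is

$$\tau^*=2\sqrt{\frac{\bar N\Delta S}{A\eta(\bar C+S'/E)}}.$$

### B. Case with a sampling budget

**Corollary 3.** *Let Assumptions 1 and 2 hold, and allow $\Lambda$ samplings per device.*

*(i) Take any schedule with $\Lambda/2\le m_t\le\Lambda$, and let*

$$\eta=\min\{1/L,1/\Lambda\},\qquad\eta^2(E-1)^2\le1/(\bar N\Lambda),\qquad T\ge\Delta\bar N\Lambda/\eta.$$

*Then the left side of (5) is $O(1/(\bar N\Lambda))$.*

*(ii) Suppose that $\lambda>0$, that $\mathcal L\ge\mathcal L_*$ everywhere, and that*

$$B\ge1+\|w^\circ\|+\sqrt{2(\mathcal L(w^\circ)-\mathcal L_*)/\lambda}.$$

*Draw all $\Lambda$ samples and replace $\mathcal L$ by $\hat{\mathcal L}$ in (3). Run gradient descent from $w_1=w^\circ$ with step $1/L$ until the gradient norm is at most $3\epsilon/4$. With probability at least $1-16A/(\bar N\Lambda\epsilon^2)$, it stops within $O(1+\Delta/\epsilon^2)$ steps at an $\epsilon$-stationary point of the unclipped objective $\mathcal L+\frac\lambda2\|\cdot-w^\circ\|^2$.*

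With equal device weights, $O(N+\epsilon^{-2})$ sampled edges therefore suffice in expectation, summed over all devices. The bound (5) decreases in each $m_t$, so it favours spending the budget early.

### C. Weaker smoothness

One derivative can be dropped at an arbitrarily small cost in the exponent.

**Theorem 4.** *Let Assumption 1 hold, and let Assumption 2 hold with three derivatives in place of four. For every power of two $M\ge2$, a variant of Algorithm 1 visits $O(\log^HM)$ edges in expectation and satisfies, for every $\gamma>0$,*

$$\mathbb E\|\hat{\mathcal L}-\mathcal L\|_{\mathcal W}^2\le A_\gamma M^\gamma\Big(\frac1{\bar Nm}+\frac1{M^2}\Big).$$

*Here $A_\gamma$ depends additionally on $\gamma$.*

Reuse also removes the floor in the abstract setting of [1], at the price of a dimension factor. In that setting $F=\sum_kp_kF_k$, and $F_k(w,Z)$ is a mini-batch loss whose input $Z$ collects the propagation matrices and features. We use the following conditions:

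- The gradient $\nabla_wF_k(w,Z)$ is $L$-Lipschitz in $w\in\mathbb R^d$ and $L_e$-Lipschitz in $Z$.
- With the exact input, the mini-batch gradient is unbiased and has variance at most $\sigma^2$.
- Given the mini-batch, sampled inputs $Z_s$ are independent with mean $Z$, and $\sum_kp_k\mathbb E\|Z_s-Z\|^2\le C$.

The first two are Assumptions 1 and 2 of [1].

**Proposition 5.** *Under these conditions, let $F(w_1)-\inf F\le\Delta$ and $\nu^2=L_e^2C$. An $\epsilon$-stationary point can be found with probability at least $1-\zeta$ from*

$$O\Big(\Big[1+\frac{\sigma^2+\nu^2\log^2(2+\nu/\epsilon)}{\epsilon^2}\Big]\Big[d\log\Big(2d+\frac{dL\Delta}{\epsilon^2}\Big)+\log\frac1\zeta\Big]\Big)$$

*samplings per device, all drawn before training. The hidden constant is absolute.*

## IV. Optimality

Consider any randomized procedure that knows the graph and the losses, has unlimited computation and memory, and reads feature vectors adaptively. Suppose it reads at most $Q\ge1$ of them in expectation on every instance.

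**Theorem 6.** *(i) Fix $H\ge1$, $B\ge2$ and $\lambda>0$. For every such procedure, some instance satisfying Assumptions 1 and 2 with $\kappa=c=1$ forces its output $\hat w$ to have*

$$\mathbb E\|\nabla F(\hat w)\|^2\ge c_0/Q,$$

*where $c_0>0$ depends only on $H,B,\lambda$.*

*(ii) Fix $s\in[1,2)$ and a loss with $f'(z)=|z|^s$ on $[-2,2]$. For every such procedure that outputs a gradient field $\hat G$, some one-layer instance satisfying Assumption 1 forces*

$$\mathbb E\sup_{w\in\mathcal W}\|\hat G(w)-\nabla\mathcal L(w)\|^2\ge c_sQ^{-s/2},$$

*where $c_s>0$ depends only on $s$.*

Part (i) matches Corollary 3(i) for equal device weights.

Part (ii) shows that uniform accuracy $\epsilon$ costs $\Omega(\epsilon^{-4/s})$ reads when the dimension is unrestricted. Together with Theorem 4, it places the threshold for the exponent 2 at three derivatives. In particular, the case $s=1$ shows that Theorem 2 fails for losses that only have Lipschitz gradients. Part (ii) concerns uniform approximation and is not a lower bound for finding a single stationary point.

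## V. Related Work

Ramezani *et al.* [10] reuse neighbour samples to reduce transfers between CPU and GPU, and Du and Wu [1] bring periodic sampling to federated training. Agarwal *et al.* [11] analyze batch reuse for convex losses. Yao *et al.* [12] exchange neighbour information once before training, at a cost that grows with the graph. Guo *et al.* [4] exchange moving-average embeddings and prove an $O(T^{-1/2})$ rate. Their method avoids sharing features, but its bound depends on the smallest node sampling probability.

GCN training is a nested stochastic problem. For two levels, Hu *et al.* obtain $O(\epsilon^{-6})$ and $O(\epsilon^{-5})$ samples with biased gradients [5], and $O(\epsilon^{-4})$ with multilevel Monte Carlo [6]. The latter is combined with variance reduction in [8].

The closest work is by Şen, Hu and Kuhn [7], who allow any fixed depth. They estimate one gradient with $O(\epsilon^{-2})$ paths, estimate function values uniformly with $\tilde O(\epsilon^{-2})$ paths, and reach stationarity with $O(\epsilon^{-4})$ paths. For GCNs, Theorem 2 estimates the entire gradient field at the order of cost of one gradient, with no logarithmic or dimension factor.

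Several of our tools are established:

- The telescoping correction is multilevel Monte Carlo [13], randomized as in [14] and applied recursively as in [15], [7].
- Taylor corrections with independent factors come from functional estimation [16].
- Reducing a layer to one neuron follows norm-based capacity bounds [17], [18].
- Vector contraction [19] was used for uniform convergence of gradients in [20].
- The drift argument for Theorem 1 follows local SGD analyses [21].
- Proposition 5 combines multilevel sampling with standard confidence amplification [22].

The new step is to propagate a dimension-free complexity bound through the nested random corrections while keeping their expected cost finite.

## VI. Conclusion

For smooth, norm-bounded GCNs of fixed depth, reusable debiased samples remove the error floor of periodic neighbour sampling and attain the optimal order $\epsilon^{-2}$. The dimension-free result uses a different sampler and more structure than [1]; the abstract setting is covered only by Proposition 5. Devices must be allowed to store sampled features, and our constants grow rapidly with depth. We have not evaluated the method experimentally.

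## Appendix

Below, $\varepsilon_s$ are independent uniform signs and $\beta=B+1$. Constants in bounds on $q$-th moments may also depend on $q$.

### A. A dimension-free gauge

Consider the $C^1$ maps from $\mathcal W$ to a fixed Euclidean space. Call a norm $\omega$ on them, with the value $\infty$ allowed, a *gauge* if it has two properties:

- **(G1)** $\mathbb E\|\sum_s\varepsilon_sh_s\|_{\mathcal W}\le(\sum_s\omega(h_s)^2)^{1/2}$ for every finite sequence $(h_s)$.
- **(G2)** $Dh$ is $\omega(h)$-Lipschitz.

In particular, $\|h\|_{\mathcal W}\le\omega(h)$.

**Lemma 7.** *Let $q\ge2$. Let $\xi_s$ be independent random maps with $\mathbb E\omega(\xi_s)^2\le V^2$ and $\mathbb E\|\xi_s\|_{\mathcal W}^q\le V^q$. Then, for real coefficients $\alpha_s$,*

$$\Big(\mathbb E\Big\|\sum_s\alpha_s(\xi_s-\mathbb E\xi_s)\Big\|_{\mathcal W}^q\Big)^{1/q}\lesssim V\|\alpha\|_2.$$

*Proof.* Let $Z$ be the norm on the left. Symmetrization and (G1) give $\mathbb EZ\le2V\|\alpha\|_2$. Revealing $\xi_s$ changes the conditional mean of $Z$ by at most $|\alpha_s|(\|\xi_s\|_{\mathcal W}+\mathbb E\|\xi_s\|_{\mathcal W})$. For martingale differences $d_s$, the Burkholder and Minkowski inequalities give $\|\sum d_s\|_{L^q}\lesssim(\sum\|d_s\|_{L^q}^2)^{1/2}$. Apply this to $Z-\mathbb EZ$. ∎

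Fix a layer $l$. Put $e=1$ for a hidden layer and $e=c$ for the last layer. Split $W_l$ into blocks $W_{l,j}$ of $e$ rows.

For a $C^2$ function $\Gamma:(\mathbb R^e)^4\to\mathbb R$ with $\Gamma(0)=0$, and maps $\mathbf h=(h_1,\dots,h_4)$, define

$$\Gamma[\mathbf h](w)_j=\Gamma\big(W_{l,j}h_1(w),\dots,W_{l,j}h_4(w)\big),\qquad\dot\Gamma(y,\dot y)=\nabla\Gamma(y)\cdot\dot y.$$

Set

$$R=\beta\max_i\|h_i\|_{\mathcal W},\qquad\delta=\beta\max_{i,i'}\|h_i-h_{i'}\|_{\mathcal W}.$$

Let $\Omega(\mathbf h)$ be the convex set of pairs $(y,\dot y)$ such that, for all $i,i'$,

$$\|y_i\|,\|\dot y_i\|\le R,\qquad\|y_i-y_{i'}\|,\|\dot y_i-\dot y_{i'}\|\le\delta.$$

**Lemma 8.** *(a) $\|\Gamma[\mathbf h]\|_{\mathcal W}\le\beta^2\sup_{\Omega(\mathbf h)}|\dot\Gamma|$.*

*(b) For every gauge $\omega$ on the inputs, there is a single gauge $\omega'$ on the outputs such that*

$$\omega'(\Gamma[\mathbf h])\lesssim\ell\max_i\omega(h_i)$$

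*for all $\Gamma$ and $\mathbf h$ for which $\dot\Gamma$ is $\ell$-Lipschitz on $\Omega(\mathbf h)$.*

*Proof.* Let $\theta=(w,U,r_0,r,u)$ range over $w\in\mathcal W$, directions $\|U\|\le1$, and $e$-row matrices with $\|r_0\|\le B$ and $\|r\|+\|u\|\le1$. Put

$$y_i(\theta)=r_0h_i(w),\qquad\dot y_i(\theta)=uh_i(w)+rDh_i(w)U.$$

These points lie in $\Omega(\mathbf h)$.

Fix $w$ and $U$, and let $\rho_j=\|W_{l,j}\|+\|U_{l,j}\|$, so that $\sum_j\rho_j^2\le\beta^2$. Coordinate $j$ of $D\Gamma[\mathbf h](w)U$ is zero if $\rho_j=0$. Otherwise it equals $\rho_j\dot\Gamma(y(\theta_j),\dot y(\theta_j))$, where

$$\theta_j=(w,U,W_{l,j},W_{l,j}/\rho_j,U_{l,j}/\rho_j).$$

The point $\theta_j$ does not depend on $\Gamma$ or $\mathbf h$. Moreover $\Gamma[\mathbf h](0)=0$, so values are bounded by $B$ times the supremum of the derivative. Every finite linear combination therefore satisfies

$$\Big\|\sum_s\alpha_s\Gamma_s[\mathbf h_s]\Big\|_{\mathcal W}\le\beta^2\sup_\theta\Big|\sum_s\alpha_s\dot\Gamma_s(y_s(\theta),\dot y_s(\theta))\Big|.\tag{6}$$

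This proves (a).

For (b), let $\mathcal S$ be the set of all maps $\Gamma[\mathbf h]/(\ell\varrho)$, where $\ell>0$ is a Lipschitz constant as in the statement and $\varrho>0$ satisfies $\varrho\ge\max_i\omega(h_i)$.

We use Maurer's inequality [19]: if $|\Psi_s(\theta)-\Psi_s(\theta')|\le\|\Phi_s(\theta)-\Phi_s(\theta')\|_2$ for all $s,\theta,\theta'$, then

$$\mathbb E\sup_\theta\sum_s\varepsilon_s\Psi_s(\theta)\le\sqrt2\,\mathbb E\sup_\theta\sum_{s,n}\varepsilon_{sn}\Phi_s(\theta)_n.$$

By continuity we may restrict $\theta$ to a countable dense set. Take

$$\Psi_s=\frac{\alpha_s}{\ell_s\varrho_s}\dot\Gamma_s(y_s,\dot y_s),\qquad\Phi_s=\frac{\alpha_s}{\varrho_s}(y_s,\dot y_s).$$

All $\Psi_s$ vanish at $r=u=0$, so the absolute value in (6) costs at most a factor 2.

Each of the $8e$ coordinates of $(y_s,\dot y_s)$ is a linear functional of one $h_{s,i}$. The functional has norm at most $\beta$ and is the same for every $s$. By (G1), each coordinate contributes at most $\beta\|\alpha\|_2$. Hence, for any $G_s\in\mathcal S$,

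$$\mathbb E\Big\|\sum_s\varepsilon_s\alpha_sG_s\Big\|_{\mathcal W}\le16\sqrt2\,e\beta^3\|\alpha\|_2.\tag{7}$$

Next fix $U$. The maps $w\mapsto W_lh_i$ and $w\mapsto U_lh_i+W_lDh_iU$ are $(\beta+1)\varrho$-Lipschitz. For each block $j$, their values form a point of $\Omega(\mathbf h)$. Apply the Lipschitz bound on $\dot\Gamma$ to each block and sum the squares. This shows that $DG$ is $6\beta$-Lipschitz for every $G\in\mathcal S$.

Both this bound and (7) extend to the absolutely convex hull of $\mathcal S$, by convexity in each $G_s$ and symmetry of the signs. Define $\omega'$ as $16\sqrt2\,e\beta^3$ times the Minkowski functional of that hull. ∎

### B. Proof of Theorem 2

For $y=(a,a',b,b')$, put

$$\Gamma_0(y)=\mathcal T(a;b,b'),\qquad\Gamma_1(y)=\mathcal T(a';b,b')-\mathcal T(a;b,b').$$

Both functions vanish at zero.

**Lemma 9.** *On $\Omega(\mathbf h)$,*

$$|\dot\Gamma_0|+\|\nabla\dot\Gamma_0\|\lesssim(1+R)^3,\qquad|\dot\Gamma_1|\lesssim(1+R)\delta^3,\qquad\|\nabla\dot\Gamma_1\|\lesssim(1+R)\delta^2.$$

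*Proof.* The first bound follows by differentiating (4) twice. Differentiating (4) in $a$ gives

$$\partial_a\mathcal T(a;b,b')=\tfrac12g'''(a)[b-a,b'-a,\cdot\,].$$

With $a_s=a+s(a'-a)$, it follows that

$$\Gamma_1=\tfrac12\int_0^1g'''(a_s)[b-a_s,b'-a_s,a'-a]\,ds.$$

Say that an expression has *order $n$* if it is a constant times an average of terms $g'''(\bar y)$ applied to $n$ differences. Here $\bar y$ and both endpoints of each difference are convex combinations of the four arguments.

On $\Omega(\mathbf h)$, such an expression is $O(\delta^n)$. Its derivative along $\dot y$ is $O((1+R)\delta^n)$: differentiation either produces $g^{(4)}$ and a factor of size at most $R$, or replaces one difference by the corresponding difference of $\dot y$.

The two displays show that $\Gamma_1$ has order 3 and that each of its four partial derivatives has order 2. Finally, the gradient of $\dot\Gamma_1$ consists of $\nabla\Gamma_1$ and the derivative of $\nabla\Gamma_1$ along $\dot y$. ∎

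**Lemma 10.** *For each $l$ there is a gauge $\omega_l$ such that, uniformly in $v$:*

1. $\mathbb EX_v^{(l)}=h_v^{(l)}$;
2. $\mathbb E\|X_v^{(l)}\|_{\mathcal W}^q\lesssim1$ *for every $1\le q<\infty$;*
3. $\mathbb E\,\omega_l(X_v^{(l)})^q\lesssim1$ *for every $1\le q<3$.*

*Proof.* For $l=0$, use the Euclidean norm on constant maps and $\infty$ on all other maps.

Assume the claim for $l-1$, and obtain $\omega_l$ from Lemma 8(b). Write an aggregate of size $n$ as $W_lY$, and let $\bar h=\sum_uP_{vu}h_u^{(l-1)}$. By Lemma 7, $\|Y-\bar h\|_{\mathcal W}$ is $O(n^{-1/2})$ in every $L^q$. By the triangle inequality, $\omega_{l-1}(Y)$ is $O(1)$ in $L^q$ for $q<3$.

Condition on $J=j$. Let $\mathbf h$ consist of the four maps $Y$ in the correction, and put $\varrho=\max_i\omega_{l-1}(h_i)$. Then

$$\|R\|_{L^q}\lesssim1,\qquad\|\delta\|_{L^q}\lesssim2^{-j/2}\quad(q<\infty),\qquad\|\varrho\|_{L^q}\lesssim1\quad(q<3).$$

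By Lemmas 8 and 9, the correction $\Xi=\pi_j^{-1}\Gamma_1[\mathbf h]$ satisfies

$$\|\Xi\|_{\mathcal W}\lesssim2^{3j/2}(1+R)\delta^3,\qquad\omega_l(\Xi)\lesssim2^{3j/2}(1+R)\delta^2\varrho.$$

Hölder's inequality bounds every conditional moment of $\|\Xi\|_{\mathcal W}$ uniformly in $j$.

For $q<3$, apply Hölder's inequality with an exponent strictly between $q$ and 3 for $\varrho$. The conditional $L^q$ norm of $\omega_l(\Xi)$ is then $O(2^{j/2})$. Removing the conditioning gives

$$\mathbb E\,\omega_l(\Xi)^q\lesssim\sum_{j\ge0}2^{-3j/2}2^{qj/2}<\infty.$$

For the base term, use its own three aggregates, repeating the first. Its norm is $O((1+R)^3)$ and its gauge is $O((1+R)^3\varrho)$. This proves claims 2 and 3.

For claim 1, fix $w$ and one block, and let $z$ be the true pre-activation. Let $\mu_j=\mathbb E\mathcal T(a;z,z)$, where $a$ has size $2^j$. The function $\mathcal T$ is affine in each of $b$ and $b'$. By independence, the estimator therefore has mean

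$$\mu_0+\sum_{j\ge0}(\mu_{j+1}-\mu_j).$$

Taylor's theorem gives $|\mu_j-g(z)|\lesssim\mathbb E\|a-z\|^3\to0$, so this mean is $g(z)$. By claim 2, the expectation also exists in the $C^1$ norm and commutes with differentiation. ∎

Choosing a random labelled node preserves the moment bounds. Lemma 7 with $q=2$ and coefficients $p_k/m$ now proves Theorem 2. ∎

### C. Proofs of Theorem 1 and Corollary 3

By (G2), $X\circ\psi$ is $O(\omega_H(X))$-smooth. Taking expectations shows that $F$ is $L$-smooth for a constant $L\ge\lambda$.

Let $\hat{\mathcal L}_t$ be the pooled loss at time $t$, and let $\bar\omega_{k,t}$ be the average of $\omega_H$ over the pool of device $k$. Condition on all samples and all earlier indices. The direction $(\bar w_t-\bar w_{t+1})/\eta$ has conditional mean $\nabla F(\bar w_t)+e_t$, where

$$\|e_t\|\lesssim\|\hat{\mathcal L}_t-\mathcal L\|_{\mathcal W}+\sum_kp_k\bar\omega_{k,t}\|w_t^k-\bar w_t\|.$$

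Its conditional variance is at most $\sum_kp_k^2m_t^{-1}\sum_{i\le m_t}\|X_{k,i}\|_{\mathcal W}^2$, which has expectation $O(1/\bar N)$.

The drift equals

$$w_t^k-\bar w_t=-\eta\sum_s(1-\eta\lambda)^{t-1-s}\Big(g_s^k-\sum_{k'}p_{k'}g_s^{k'}\Big),$$

where $s$ runs over the at most $E-1$ iterations since the last averaging. Each $\|g_s^k\|$ is at most the $\mathcal W$-norm of the selected sample, whose index is independent of the pool. By Lemma 10, the drift is thus $O(\eta(E-1))$ in $L^{10}$.

Also $\bar\omega_{k,t}=O(1)$ in $L^{5/2}$. Since $\frac25+\frac1{10}=\frac12$, Hölder's inequality and Theorem 2 give

$$\mathbb E\|e_t\|^2\lesssim\frac1{\bar Nm_t}+\eta^2(E-1)^2.$$

Smoothness and $\eta L\le1$ yield

$$\mathbb EF(\bar w_{t+1})\le\mathbb EF(\bar w_t)-\frac\eta2\mathbb E\|\nabla F(\bar w_t)\|^2+\frac\eta2\mathbb E\|e_t\|^2+O(\eta^2/\bar N).$$

Summing over $t$ proves Theorem 1. Corollary 3(i) follows by substitution.

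For part (ii), suppose that $\|G-\nabla F(w)\|\le\epsilon/4$. If $\|G\|\le3\epsilon/4$, then $w$ is $\epsilon$-stationary. Otherwise the error is at most $\|G\|/3$, and smoothness gives

$$F(w-G/L)\le F(w)-\frac{\|G\|^2}{6L}.\tag{8}$$

By Theorem 2 and Markov's inequality, the pooled gradient has error at most $\epsilon/4$ everywhere with the stated probability. On that event, (8) bounds the number of steps and keeps $F(w)\le F(w^\circ)=\mathcal L(w^\circ)$.

Since $F(w)\ge\mathcal L_*+\frac\lambda2\|w-w^\circ\|^2$, every iterate has norm at most $B-1$. There the clipped and unclipped gradients agree. ∎

### D. Proof of Theorem 4

Use $\mathcal T(a;b,b')=g(a)+g'(a)[b-a]$, and take $\pi_j\propto2^{-j}$ for $0\le j<\log_2M$. The expected fan-out is $O(\log M)$.

Now $\partial_a\mathcal T=g''(a)[b-a,\cdot\,]$. The proof of Lemma 9, with $g''$ in place of $g'''$, gives

$$|\dot\Gamma_1|\lesssim(1+R)\delta^2,\qquad\|\nabla\dot\Gamma_1\|\lesssim(1+R)\delta.$$

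These bounds use three derivatives, as does the unchanged bound for $\Gamma_0$.

Call a quantity *moderate* if it is $O_\gamma(M^\gamma)$ for every $\gamma>0$. We prove the following for $X=X_v^{(l)}$ by induction on $l$:

1. Every moment of $\|X\|_{\mathcal W}$ is moderate.
2. For every $\gamma>0$, there is $q>2$ with $\|\omega_l(X)\|_{L^q}=O_\gamma(M^\gamma)$.
3. $M\|\mathbb EX-h_v^{(l)}\|_{\mathcal W}$ is moderate.

All three are immediate for $l=0$. For the induction step, condition on $J=j$. By the hypothesis and Lemma 7, all moments of $R$ and $2^{j/2}\delta$ are moderate, uniformly in $j$. The correction has norm $O(2^j(1+R)\delta^2)$, and the base term is bounded as before. This gives claim 1.

The gauge of the correction is $O(2^j(1+R)\delta\varrho)$. Given $\gamma$, choose $q'>2$ with $\|\varrho\|_{L^{q'}}=O_\gamma(M^\gamma)$. For $2<q<q'$, Hölder's inequality bounds the unconditional $L^q$ norm of this gauge by a constant times

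$$M^{2\gamma}\Big(\sum_{2^j<M}2^{-j}2^{qj/2}\Big)^{1/q}\lesssim M^{2\gamma+1/2-1/q}.$$

The base term obeys the same bound. Taking $\gamma$ small and $q$ close to 2 gives claim 2.

For claim 3, let $\tilde h=\sum_uP_{vu}\mathbb EX_u^{(l-1)}$, and let $W_lY$ be an aggregate of size $M$. Telescoping gives

$$g(W_l\tilde h)-\mathbb EX=\mathbb E\,\Gamma_1[Y,\tilde h,\tilde h,\tilde h].$$

By Lemmas 7 and 8(a), its norm is a moderate quantity divided by $M$.

For $\Gamma(y)=g(a')-g(a)$ we have $|\dot\Gamma|\lesssim(1+R)\delta$. Lemma 8(a) therefore bounds $\|g(W_l\tilde h)-g(W_l\bar h)\|_{\mathcal W}$ by a moderate multiple of $\|\tilde h-\bar h\|_{\mathcal W}$. The induction hypothesis gives claim 3.

Finally, apply Lemma 7 to the pool and add the bias. ∎

### E. Proof of Proposition 5

Draw one mini-batch per device. Let $G_j(w)=\sum_kp_k\nabla F_k(w,\bar Z_{k,j})$, where $\bar Z_{k,j}$ averages $2^j$ sampled inputs.

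The mean squared distance of $G_j(w)$ from the exact mini-batch gradient is at most $\nu^22^{-j}$. On common mini-batches, it follows that $\mathbb E\|G_j(w)-G_{j-1}(w)\|^2\le6\nu^22^{-j}$.

For a large absolute constant $A_0$, put $J_0=\lceil\log_2(2+A_0\nu^2/\epsilon^2)\rceil$. Define the field $G$ as the sum of the following independent averages:

- the average of $1+\lfloor A_0(\sigma^2+\nu^2)/\epsilon^2\rfloor$ copies of $G_0$;
- for $1\le j\le J_0$, the average of $1+\lfloor A_0J_0\nu^22^{-j}/\epsilon^2\rfloor$ copies of $G_j-G_{j-1}$.

This costs $O(1+(\sigma^2+J_0^2\nu^2)/\epsilon^2)$ samplings. At each fixed $w$, the squared bias plus the variance is $O(\epsilon^2/A_0)$. The error therefore exceeds $\epsilon/24$ with probability at most $1/8$.

Store $n$ independent copies of $G$. By Hoeffding's inequality, at a fixed point more than half of them have error at most $\epsilon/24$, except with probability $e^{-n/4}$. In that case, some copy lies within $\epsilon/12$ of more than half of the copies, and any such copy has error at most $\epsilon/8$.

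Take a cubic lattice of spacing $\epsilon/(4L\sqrt d)$. The logarithm of the number of its points within distance $8\Delta/\epsilon+\epsilon/(8L)$ of $w_1$ is $O(d\log(2d+dL\Delta/\epsilon^2))$. Choose $n$ so that a union bound over these points gives failure probability at most $\zeta$.

Evaluating at the nearest lattice point now gives gradient error at most $\epsilon/4$ throughout the ball of radius $8\Delta/\epsilon$ around $w_1$. Run the descent method in (8). Each step lowers $F$ by at least $\epsilon/8$ times its length, so the path never leaves this ball. It stops at an $\epsilon$-stationary point. ∎

### F. Proof of Theorem 6

For $0<\mu\le1/2$, the Kullback–Leibler divergence between signs of means $\mu$ and $-\mu$ is

$$\mu\ln\frac{1+\mu}{1-\mu}\le3\mu^2.$$

By the chain rule, the divergence between two adaptive transcripts is at most $3\mu^2$ times the expected number of distinct affected signs read. By Pinsker's inequality, the total variation distance is at most $\sqrt{\mathrm{KL}/2}$.

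*(i)* Take all widths equal to one, $\phi(z)=f_v(z)=z$, and $P_{vu}=1/n$ on $n$ nodes. Let the features be independent signs of common mean $\pm\mu$, where $\mu^2=1/(6Q)$.

Put $w^\circ=H^{-1/2}(1,\dots,1)$ and $\Pi(w)=\prod_l\psi(w)_l$. Then $F=\bar x\,\Pi+\frac\lambda2\|\cdot-w^\circ\|^2$, where $\bar x$ is the mean feature. Let $F_\pm$ be obtained by replacing $\bar x$ with $\pm\mu$. For every $w$,

$$\|\nabla F_+(w)\|^2+\|\nabla F_-(w)\|^2=2\lambda^2\|w-w^\circ\|^2+2\mu^2\|\nabla\Pi(w)\|^2\ge c_1\mu^2.$$

Here $c_1>0$ does not depend on $\mu$, because $\nabla\Pi$ is bounded away from zero in a neighbourhood of $w^\circ$.

The two transcript laws have total variation distance at most $1/2$. Under one of them, therefore, $\mathbb E\|\nabla F_\pm(\hat w)\|^2\ge c_1\mu^2/4$.

Since $\nabla\Pi$ is bounded, $\sup_w\|\nabla F-\nabla F_\pm\|$ tends to zero in mean square as $n\to\infty$. Take $n$ large and fix a realization of the features that attains at least the average error.

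*(ii)* Let $n_0=\max\{4,\lceil\sqrt{6Q}\rceil\}$ and $\mu=n_0^{-1/2}$. Draw $\chi$ uniformly from $\{\pm1\}^{n_0}$.

Use $n_0$ equally weighted labelled nodes. Node $i$ averages $n$ private neighbours with features $(\xi,\mathbf e_i,1)/\sqrt3$. Here $\mathbf e_i$ is the $i$-th basis vector of $\mathbb R^{n_0}$, and the $\xi$ are independent signs of mean $\mu\chi_i$.

For $t\in\{\pm1\}^{n_0}$, the point $w_t=(1,\mu t,0)$ lies in $\mathcal W$. The last coordinate of $\nabla\mathcal L(w_t)$ is

$$\alpha\mu^s\,\frac{|\{i:t_i=\chi_i\}|}{n_0},\qquad\alpha=2^s3^{-(s+1)/2},$$

up to an error whose maximum over $t$ has expectation $O(n^{-1/2})$.

Let $\hat t$ maximize the last coordinate of $\hat G(w_t)$, and let $Z$ be the uniform gradient error. Comparing $\hat t$ with $\chi$ gives

$$\frac1{n_0}\sum_i\Pr(\hat t_i\ne\chi_i)\le\frac{2\,\mathbb EZ+O(n^{-1/2})}{\alpha\mu^s}.$$

Flipping $\chi_i$ affects only the neighbours of node $i$. Averaged over $i$ and $\chi$, the resulting transcript divergence is at most $3\mu^2Q/n_0\le1/2$. By the Pinsker and Jensen inequalities, the average total variation distance is at most $1/2$, so the left side is at least $1/4$.

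For large $n$, this gives $\mathbb EZ\ge\alpha\mu^s/16$. Since $\mu\asymp Q^{-1/4}$, squaring and fixing a realization proves the claim. ∎
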